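# Chaney's Condition for D.C. Functions Characterizes the Separable Banach Spaces Not Containing ℓ₁

Claude

*Autonomous unpublished manuscript*

Let $X$ be a separable Banach space. Chou, Li, Ng and Shi proved that, at a Fréchet stationary point, Chaney's directional subdifferential contains $0$ in every critical direction. We study what remains of this under Dini stationarity, for differences of continuous convex functions. If $X$ contains no copy of $\ell_1$, each such function has a dense set of points at which its Gâteaux derivative belongs to Chaney's subdifferential in every direction. If $X$ contains $\ell_1$, there is a concave $1$-Lipschitz function whose Gâteaux subderivatives at any two distinct points are at least $2-\varepsilon$ apart. Its Dini and bornological Chaney subdifferentials are therefore empty everywhere. In general $2-\varepsilon$ cannot be replaced by $2$.

## 1. INTRODUCTION

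Throughout, $X\ne\{0\}$ is a real Banach space, $B_X$ is its closed unit ball, and $B[x,r]$ is the closed ball of radius $r$ about $x$. For a unit vector $u$, the notation $x_k\to_u x$ means that $x_k=x+t_ku_k$ with $t_k>0$, $t_k\to0$ and $u_k\to u$.

Chaney [3] based his optimality conditions on the norm limits of subgradients along such sequences; see also Huang and Ng [11]. Chou, Li, Ng and Shi [4] extended these conditions to lower semi-continuous functions on spaces with a Lipschitz smooth bump function. Their key step [4, Corollary 3.1] produces subderivatives that tend to $0$ in norm along any critical direction. It assumes stationarity in the Fréchet sense, even when the bump and the subderivatives are only of Gâteaux type.

If $X$ is separable and $X^*$ is not, this assumption is severe. Such a space has an equivalent norm that is nowhere Fréchet differentiable [14], and no linear perturbation of the negative of this norm has a Fréchet stationary point. Dini stationary points, by contrast, are plentiful: a locally Lipschitz function has one at each point of Gâteaux differentiability, once the derivative is subtracted. We ask whether the conclusion of [4] holds at some of these points.

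It need not hold at all of them. On every infinite-dimensional separable space, Deville and Hájek [5] constructed a Gâteaux smooth function whose derivative at one point is norm-isolated from its other derivatives. They also found a Lipschitz Gâteaux smooth map from $\ell_1$ to $\mathbb R^2$ whose derivatives are all far apart, and showed that no real-valued function has these properties. Further vector-valued examples are given in [6]. These are the closest earlier results known to us.

For differences of continuous convex functions (d.c. functions) on separable spaces, we show that the answer depends exactly on whether $X$ contains $\ell_1$. The positive half covers spaces with nonseparable dual, such as the James tree space. The negative half shows that the real-valued obstruction of [5] disappears, even for convex functions, when differentiability at every point is not required. Other geometric characterizations of spaces containing $\ell_1$ appear in [1, 8, 9, 19]. To our knowledge, they give neither norm convergence of derivatives along prescribed directions nor separation of all pairs of derivatives.

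## 2. DINI STATIONARITY AND CHANEY SUBDIFFERENTIALS

We use the notation of [4]. For $f$ finite at $x$, put
$$D_-f(x;v)=\liminf_{t\downarrow0,\ v'\to v}\frac{f(x+tv')-f(x)}t,\qquad \partial^-f(x)=\{x^*\in X^*:x^*\le D_-f(x;\cdot)\}.$$
Let $\beta$ be a bornology, that is, a cover of $X$ by bounded sets. Then $\partial_\beta f(x)$ is the set of $x^*\in X^*$ such that
$$\liminf_{t\downarrow0}\ \inf_{v\in S}\Big(\frac{f(x+tv)-f(x)}t-x^*(v)\Big)\ge0\qquad\text{for all }S\in\beta.$$
The finite sets give the Gâteaux subdifferential $\partial_Gf(x)$, which contains $\partial^-f(x)$ and every $\partial_\beta f(x)$. We write $f'(x)$ for a Gâteaux derivative.

The Chaney subdifferential $\partial_{\beta u}f(x)$ is the set of norm limits of sequences $x_k^*\in\partial_\beta f(x_k)$ with $x_k\to_ux$. The set $\partial_u^-f(x)$ is obtained from $\partial^-f$ in the same way.

On a separable space, [4, Corollary 3.1] applied to the bornology of compact sets gives
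$$D_-f(\bar x;u)=0\ \Longrightarrow\ 0\in\partial^-_uf(\bar x) \tag{1}$$
for lower semi-continuous $f$ that are bounded below, provided that
$$\liminf_{x\to\bar x}\frac{f(x)-f(\bar x)}{\|x-\bar x\|}\ge0. \tag{2}$$
In finite dimensions, (2) is equivalent to Dini stationarity,
$$0\in\partial^-f(\bar x). \tag{3}$$

Suppose that $f$ is locally Lipschitz and Gâteaux differentiable at $\bar x$. Then $f-f'(\bar x)$ satisfies (3), and its Dini derivative at $\bar x$ vanishes in every direction. For this function, (1) becomes
$$f'(\bar x)\in\partial_u^-f(\bar x)\qquad\text{for every unit vector }u. \tag{4}$$
We call (4) *Chaney's condition* at $\bar x$. We shall prove two complementary theorems.

**Theorem 2.1** (Density Theorem). *Let $X$ be separable and contain no isomorphic copy of $\ell_1$. Let $f=h-g$, where $g$ and $h$ are continuous convex functions on an open convex set $U\subseteq X$. Then there is a dense set of points $\bar x\in U$ at which $f$ is Gâteaux differentiable and the following holds. For every unit vector $u$ there are points of Gâteaux differentiability $x_k\to_u\bar x$ with*
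$$\|f'(x_k)-f'(\bar x)\|\to0.$$
*In particular, (4) holds on a dense subset of $U$.*

**Theorem 2.2** (Separation Theorem). *Let $X$ be separable and contain an isomorphic copy of $\ell_1$, and let $0<\varepsilon<2$. There is a strictly concave $1$-Lipschitz function $f:X\to\mathbb R$ such that*
$$\|x^*-y^*\|\ge2-\varepsilon\quad\text{whenever } x\ne y,\ x^*\in\partial_Gf(x),\ y^*\in\partial_Gf(y). \tag{5}$$
*Consequently $\partial_u^-f(x)=\partial_{\beta u}f(x)=\emptyset$ for every point $x$, unit vector $u$ and bornology $\beta$.*

Define
$$J(X)=\sup_g\ \inf_{x\ne y}\|g'(x)-g'(y)\|,$$
where $g$ ranges over the convex $1$-Lipschitz functions on $X$, and $x,y$ range over the points of Gâteaux differentiability of $g$. Thus $0\le J(X)\le2$ for separable $X$.

**Corollary 2.1.** *For separable $X$, the following are equivalent.*

(a) *$X$ contains no isomorphic copy of $\ell_1$.*

(b) *Every d.c. function on $X$ satisfies (4) on a dense set.*

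(c) *Every concave Lipschitz $f$ on $X$ has $\partial_{Gu}f(x)\ne\emptyset$ for some $x$ and $u$.*

(d) *$J(X)=0$.*

(e) *$J(X)<2$.*

**Corollary 2.2.** *Let $X$ be separable, with $\dim X\ge2$, and let $0<\varepsilon<2$.*

(i) *If $X$ contains $\ell_1$, it has an equivalent strictly convex norm such that distinct weak\*-exposed points of the new dual ball are at least $2-\varepsilon$ apart in the new dual norm.*

(ii) *If $X$ does not contain $\ell_1$, then for every equivalent strictly convex norm, some weak\*-exposed point of the dual ball is a norm limit of other such points.*

*Remark 2.1.* The function in Theorem 2.2 is Gâteaux differentiable on a dense $G_\delta$ set, and (4) fails at each of these points in each direction. So if (2) is replaced by (3), implication (1) can fail at every stationary point of every linear perturbation of a single function. For an example that is bounded below, as in [4], take $e^f$. Since $\partial_Ge^f(x)=e^{f(x)}\partial_Gf(x)$, its Chaney subdifferentials are also empty.

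*Remark 2.2.* One cannot take $\varepsilon=0$ in Theorem 2.2. Every separable space can be renormed to have a strictly convex dual. Two points of the dual ball at distance $2$ are then antipodal, so no three are at mutual distance $2$.

*Remark 2.3.* When $X^*$ is separable, (4) follows from [4] at points of Fréchet differentiability. The content of Theorem 2.1 therefore lies in the case of a nonseparable dual. We do not know whether it extends from d.c. functions to all Lipschitz functions.

## 3. A CONVEX FUNCTION BUILT FROM PRODUCT MEASURES

We construct a maximum of affine functions in which every piece that is active at $x$ records the position of $x$. Each bit of the record is a choice between two families of measures. The families are far apart, but their convex hulls almost coincide, so an arbitrarily small reward can decide the choice. Measures carry the total variation norm.

**Proposition 3.1.** *For $0<\delta<1$ there are a finite set $E$ and nonempty finite families $D^+,D^-$ of probability measures on $E$ such that*

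(i) *$\|\mu-\nu\|\ge2-\delta$ for $\mu\in D^+$ and $\nu\in D^-$;*

(ii) *each member of either family is within $\delta$ of the convex hull of the other.*

*Proof.* Take an even integer $N\ge2/\delta$ and an alphabet $A$ with $N$ letters. Put $E=\mathbb Z_N\times A^{N-1}$. For a word $w$ of length $0\le|w|\le N-1$, let $\lambda_w$ be the uniform probability on the words in $A^{N-1}$ that begin with $w$. For $c\in\mathbb Z_N$, let $D_c$ consist of the measures
$$\mu=\frac1N\sum_{i\in\mathbb Z_N}\delta_i\otimes\lambda_{w_i},\qquad |w_i|\equiv i+c\pmod N,$$
where $\delta_i$ is the point mass at $i$. Let $D^+$ and $D^-$ be the unions of the $D_c$ over even and odd $c$, respectively.

If $|w|<|w'|$, the support of $\lambda_{w'}$ has $\lambda_w$-measure at most $1/N$. Hence $\|\lambda_w-\lambda_{w'}\|\ge2-2/N$. Members of different families $D_c$ use words of different lengths at every index $i$, and (i) follows.

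Given $\mu\in D_c$ and $a\in A$, define $\mu_a\in D_{c+1}$ by replacing the unique word of length $N-1$ with the empty word and appending $a$ to all the other words. The average of the $\mu_a$ agrees with $\mu$ except at one index $i$. It is thus within $2/N$ of $\mu$, which proves (ii). ∎

The next statement is an almost isometric form of a theorem of Pełczyński [16]. We include a proof because the constant matters.

**Proposition 3.2.** *Let $X$ be separable and contain $\ell_1$, let $\Omega$ be a countable product of nonempty finite sets, and let $0<\theta<1$. There is a linear operator $T:X\to C(\Omega)$ with $\|T\|\le1$ and $\|T^*\mu\|\ge\theta\|\mu\|$ for all $\mu\in C(\Omega)^*$.*

*Proof.* By James's distortion theorem [12], there are $e_n\in B_X$ with $\|\sum a_ne_n\|\ge\theta\sum|a_n|$ for all finite sums. The set
$$K=\{x^*\in B_{X^*}:|x^*(e_n)|=\theta\text{ for all }n\}$$
is weak\* compact and metrizable. Fix a compatible metric on it, and put $r_n(x^*)=x^*(e_n)/\theta$. By the Hahn–Banach theorem, the continuous map $(r_n):K\to\{-1,1\}^{\mathbb N}$ is onto. So $K$ carries a probability $\lambda$ under which the $r_n$ are independent symmetric signs.

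The $r_n$ are orthonormal, so $\int_Br_n\,d\lambda\to0$ for every Borel set $B$. Thus any set of positive measure is split by $r_n$ into two sets of positive measure, for all large $n$. Starting from $K_\emptyset=K$, we can therefore choose $n_1<n_2<\cdots$ and compact sets $K_{\sigma_1\dots\sigma_k}$ of positive measure and diameter at most $1/k$ such that
$$K_{\sigma_1\dots\sigma_k}\subseteq K_{\sigma_1\dots\sigma_{k-1}}\cap\{r_{n_k}=\sigma_k\}.$$
For $\sigma\in\{-1,1\}^{\mathbb N}$, let $p(\sigma)$ be the unique point of $\bigcap_kK_{\sigma_1\dots\sigma_k}$. The map $p$ is weak\* continuous, and $p(\sigma)(e_{n_k})=\theta\sigma_k$.

List the continuous functions $\Omega\to\{-1,1\}$ as $(\varphi_k)$, and define
$$(Tx)(\omega)=p\big((\varphi_k(\omega))_k\big)(x).$$
Then $\|T\|\le1$ and $Te_{n_k}=\theta\varphi_k$. Since $\|\mu\|=\sup_k\int\varphi_k\,d\mu$, the lower estimate follows. ∎

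**Theorem 3.1.** *Let $X$ be separable and contain $\ell_1$, let $0<\eta<1$, and let $\mathcal L$ be a nonempty countable family of $1$-Lipschitz affine functions on $X$. There is a family $(A_m)_{m\in M}$ of affine functions, with linear parts $p_m\in B_{X^*}$, such that*

(i) *the maximum $g(x)=\max_mA_m(x)$ is attained for each $x$;*

(ii) *if $A_m(x)=g(x)$, $A_{m'}(y)=g(y)$ and $L(x)>0>L(y)$ for some $L\in\mathcal L$, then $\|p_m-p_{m'}\|\ge2-7\eta$;*

(iii) *$\|p_m+p_{m'}\|\ge2-7\eta$ for all $m,m'$.*

*If the members of $\mathcal L$ are linear, so are the $A_m$.*

*Proof.* Let $(L_n)$ list $\mathcal L$, with each member occurring infinitely often. Choose $\varepsilon_n>0$ with $\sum\varepsilon_n(1+|L_n(0)|)\le\eta$. Proposition 3.1, with $\delta=\varepsilon_n/n$, gives $E_n$ and $D_n^\pm$. Put
$$\Omega=\prod_nE_n,\qquad M=\prod_n(D_n^+\cup D_n^-),$$
and take $T$ from Proposition 3.2 with $\theta=1-\eta$.

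For $m=(\mu_n)\in M$, let $P_m=\bigotimes_n\mu_n$, and let $\sigma_n(m)=\pm1$ according as $\mu_n\in D_n^\pm$. Define
$$A_m(x)=(1-\eta)\int_\Omega Tx\,dP_m+\sum_n\varepsilon_n\sigma_n(m)L_n(x).$$
Then $\|p_m-(1-\eta)T^*P_m\|\le\eta$, so $\|p_m\|\le1$. The function $Tx$ is a uniform limit of functions of finitely many coordinates, and the series converges uniformly in $m$. Hence $m\mapsto A_m(x)$ is continuous on the compact space $M$. This proves (i).

We claim that
$$A_m(x)=g(x),\quad|L_n(x)|>\|x\|/n\quad\Longrightarrow\quad\sigma_n(m)=\operatorname{sign}L_n(x). \tag{6}$$
Suppose the sign is wrong. Choose a convex combination $\sum c_j\nu_j$ of members of the opposite family that is within $\varepsilon_n/n$ of $\mu_n$. Let $m_j$ be $m$ with its $n$th coordinate replaced by $\nu_j$. Then $\|\sum c_jP_{m_j}-P_m\|\le\varepsilon_n/n$, and so
$$\sum_jc_jA_{m_j}(x)-A_m(x)\ge2\varepsilon_n|L_n(x)|-\frac{\varepsilon_n}n\|x\|>0.$$
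This contradicts $A_m(x)=g(x)$ and proves (6).

In the situation of (ii), choose $n$ with $L_n=L$ so large that (6) applies at both $x$ and $y$. The $n$th marginals of $P_m$ and $P_{m'}$ then lie in opposite families. Thus $\|P_m-P_{m'}\|\ge2-\eta$, and
$$\|p_m-p_{m'}\|\ge(1-\eta)^2(2-\eta)-2\eta\ge2-7\eta.$$
The same estimate gives (iii), because $\|P_m+P_{m'}\|=2$. The last assertion is clear from the definition of $A_m$. ∎

## 4. RIGID POINTS IN SPACES WITHOUT ℓ₁

In this section $X$ is separable and contains no copy of $\ell_1$. We use the following known results.

**(A)** Every bounded sequence in $X$ has a weakly Cauchy subsequence [18]. Every element of $X^{**}$ is the weak\* limit of a sequence in $X$, and every weak\* compact convex subset of $X^*$ is the norm-closed convex hull of its extreme points [15, 10].

**(B)** (van Handel [20, Theorem 1.3 and Corollary 1.4].) Let $\mathcal H$ be a countable, uniformly bounded family of Borel functions on a Polish space, totally bounded in $L^1(\mu)$ for every Borel probability $\mu$. Let $Z$ be a random element of that space, and let $\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$ be countably generated $\sigma$-fields with intersection $\mathcal F_\infty$. Then
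$$\sup_{\varphi\in\mathcal H}\big|\mathbb E[\varphi(Z)\mid\mathcal F_n]-\mathbb E[\varphi(Z)\mid\mathcal F_\infty]\big|\to0\quad\text{almost surely}.$$

**(C)** (Boundedness theorem [13, Theorem 31.1].) Let $\prec$ be an analytic relation on a Polish space with no infinite sequence $\cdots\prec a_2\prec a_1$. Then the ranks $\operatorname{rk}(b)=\sup\{\operatorname{rk}(a)+1:a\prec b\}$ are bounded by a countable ordinal.

Integrals and conditional expectations with values in $X^*$ are understood in the weak\* sense. Norm inequalities for them are tested on a countable dense subset $\mathcal H$ of $B_X$. Regard $\mathcal H$ as a family of functions on $(B_{X^*},w^*)$. By (A) and dominated convergence, it satisfies the hypothesis of (B). Hence, for $Z$ with values in $B_{X^*}$ and $(\mathcal F_n)$ as in (B),
$$\mathbb E[Z\mid\mathcal F_n]\ \text{ converges in norm almost surely.} \tag{7}$$

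Let $Y$ be a Polish space and let $F:Y\to B_{X^*}$ be weak\* continuous. Call $x\in Y$ *rigid* for $F$ if, for every $\varepsilon>0$, there are a neighbourhood $O$ of $x$ and $\delta>0$ such that every Borel probability $\nu$ carried by $O$ satisfies
$$\Big\|\int F\,d\nu-F(x)\Big\|\le\delta\quad\Longrightarrow\quad\int\|F(y)-F(x)\|\,d\nu(y)\le\varepsilon. \tag{8}$$
This is a local variant of the notion of a denting point.

The next proof draws on two older ideas: transfinite sequences of dilations, as in Edgar [7], and the use of (C) in Banach space theory, as in Bourgain [2].

**Theorem 4.1.** *The rigid points of $F$ are dense in $Y$.*

*Proof.* Rigidity is local and open subsets of $Y$ are Polish. So it suffices to find one rigid point when $Y\neq\emptyset$. Fix a complete compatible metric $d$ on $Y$. Spaces $\mathcal P(\cdot)$ of Borel probabilities carry their Polish topology of weak convergence.

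For $\delta\ge0$, call $\pi\in\mathcal P(Y\times Y)$ a *$\delta$-coupling* if a pair $(\xi,\zeta)$ with law $\pi$ satisfies
$$d(\xi,\zeta)\le\delta,\qquad\|\mathbb E[F(\zeta)\mid\xi]-F(\xi)\|\le\delta\qquad\text{almost surely}.$$
The second condition says that
$$\int\varphi(x)\,\langle F(y)-F(x),v\rangle\,d\pi(x,y)\le\delta\int\varphi(x)\,d\pi(x,y)$$
for all $v\in B_X$ and all bounded continuous $\varphi\ge0$. Both conditions are therefore closed in $(\pi,\delta)$. The *spread*
$$V(\pi)=\int\|F(y)-F(x)\|\,d\pi(x,y)$$
is lower semi-continuous, because its integrand is bounded and lower semi-continuous.

A *state* is a pair $a=(\mu,s)\in\mathcal P(Y)\times[0,\infty)$, and its *time* is $\tau(a)=s$. For $b=(\nu,t)$, write $a\preceq b$ if $s\le t$ and some $(t-s)$-coupling has first marginal $\mu$ and second marginal $\nu$. For $\varepsilon>0$, write $a\prec_\varepsilon b$ if there are states
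$$a\preceq c\preceq c'\preceq b$$
such that $c\preceq c'$ is witnessed by a coupling of spread greater than $\varepsilon$. These relations are analytic, and $\preceq$ is reflexive.

*Step 1: chains.* Consider states $a_i=(\mu_i,t_i)$ indexed by an interval of integers, together with couplings witnessing $a_i\preceq a_{i+1}$. By disintegration and Kolmogorov's extension theorem, these couplings are the laws of the consecutive pairs of a Markov chain $(\xi_i)$. Put $\mathcal G_i=\sigma(\xi_k:k\le i)$. For $i\le j$, the Markov property and telescoping give, almost surely,
$$d(\xi_i,\xi_j)\le t_j-t_i,\qquad\|\mathbb E[F(\xi_j)\mid\mathcal G_i]-F(\xi_i)\|\le t_j-t_i. \tag{9}$$
In particular, $\preceq$ is transitive.

Suppose $a_1\preceq a_2\preceq\cdots$ and $t_i\to t<\infty$. By completeness, $\xi_i$ converges almost surely to some $\xi$. By weak\* continuity of $F$ and dominated convergence, (9) remains true with $(\xi,t)$ in place of $(\xi_j,t_j)$. So the sequence $(a_i)$ has an upper bound with time $t$.

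*Step 2: $\prec_\varepsilon$ has no infinite descending sequence.* Such a sequence would give a chain indexed by $i\le0$ with
$$\mathbb E\|F(\xi_{i+1})-F(\xi_i)\|>\varepsilon\quad\text{for infinitely many }i. \tag{10}$$
Fix $j$ with $t_j-\inf_it_i<\varepsilon/4$, and put $Z_i=\mathbb E[F(\xi_j)\mid\mathcal G_i]$ for $i\le j$. By (9), $\|Z_i-F(\xi_i)\|\le\varepsilon/4$. By (7) and dominated convergence, $\mathbb E\|Z_{i+1}-Z_i\|\to0$ as $i\to-\infty$. The upper limit of the left side of (10) is therefore at most $\varepsilon/2$, a contradiction.

*Step 3.* We prove the following assertion.

> Given $\varepsilon>0$, a state $a$ and $T>\tau(a)$, there are $b\succeq a$ and $T'$ with $\tau(b)<T'<T$ such that no state $c$ with $\tau(c)<T'$ satisfies $b\prec_\varepsilon c$.

Call $(b,T')$ *admissible* if $b\succeq a$ and $\tau(b)<T'<T$. If the assertion fails, then
$$\text{for each admissible }(b,T')\text{ there is }c\text{ with }b\prec_\varepsilon c\text{ and }\tau(c)<T'. \tag{11}$$
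Let $\operatorname{rk}$ be the rank function of $\prec_\varepsilon$, which exists by Step 2. If $b\preceq c$, every $\prec_\varepsilon$-predecessor of $b$ is one of $c$, so $\operatorname{rk}(b)\le\operatorname{rk}(c)$.

We show by induction on $\alpha<\omega_1$ that, for each admissible $(b,T')$, there is $c\succeq b$ with $\tau(c)<T'$ and $\operatorname{rk}(c)\ge\alpha$. For $\alpha=0$, take $c=b$. For $\alpha>0$, list the ordinals below $\alpha$ as $(\gamma_n)_{n\ge1}$, allowing repetitions, and fix $T''\in(\tau(b),T')$. Applying at each stage first the induction hypothesis and then (11), we obtain
$$b=b_0\preceq b_1\preceq\cdots,\qquad\tau(b_n)<T'',\qquad\operatorname{rk}(b_n)>\gamma_n\quad(n\ge1).$$
The upper bound from Step 1 has time at most $T''$ and rank at least $\alpha$. This completes the induction. The ranks are thus unbounded in $\omega_1$, contrary to (C).

*Step 4: a measure carried by rigid points.* Apply Step 3 successively with $\varepsilon=1/n$. This gives $b_1\preceq b_2\preceq\cdots$ and $T_1>T_2>\cdots$ such that $\tau(b_n)<T_n$ and $b_n$ has no $\prec_{1/n}$-successor with time less than $T_n$. Let $(\mu,t)$ be the upper bound from Step 1. Then $t\le T_{n+1}<T_n$ for all $n$. By the definition of $\prec_{1/n}$,
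$$V(\pi)\le1/n\quad\text{for every $\delta$-coupling $\pi$ with first marginal $\mu$ and }\delta<T_n-t. \tag{12}$$

For $\varepsilon,\delta>0$, let $R_{\varepsilon,\delta}$ be the Borel set of pairs $(x,\nu)\in Y\times\mathcal P(Y)$ such that
$$\nu\{y:d(x,y)\le\delta\}=1,\qquad\Big\|\int F\,d\nu-F(x)\Big\|\le\delta,\qquad\int\|F-F(x)\|\,d\nu>\varepsilon.$$
Its projection $N_{\varepsilon,\delta}$ to $Y$ is analytic. The Jankov–von Neumann theorem [13, Theorem 18.1] gives a $\mu$-measurable choice $x\mapsto\nu_x$ with $(x,\nu_x)\in R_{\varepsilon,\delta}$ for $x\in N_{\varepsilon,\delta}$. Elsewhere, let $\nu_x$ be the point mass at $x$.

Then $\mu(dx)\,\nu_x(dy)$ is a $\delta$-coupling with spread at least $\varepsilon\mu(N_{\varepsilon,\delta})$. By (12), $\mu(N_{\varepsilon,\delta})\to0$ as $\delta\to0$. Every nonrigid point lies in $\bigcup_k\bigcap_jN_{1/k,1/j}$, which is therefore $\mu$-null. Hence $\mu$-almost every point is rigid. ∎

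We shall apply this theorem to the derivative of a convex $1$-Lipschitz function $s:X\to\mathbb R$. The following facts can be found in [17]. The subdifferential $\partial s$ is monotone and norm-to-weak\* upper semi-continuous, with nonempty weak\* compact convex values in $B_{X^*}$. The set $Y_s$ on which it is a singleton is the set of Gâteaux differentiability. By Mazur's theorem, $Y_s$ is a dense $G_\delta$. Thus $Y_s$ is Polish, and $s':Y_s\to B_{X^*}$ is weak\* continuous.

For $\eta>0$, write $q\in\partial_\eta s(z)$ if $s(y)\ge s(z)+q(y-z)-\eta$ for all $y$. The Brøndsted–Rockafellar theorem states that, for such $q$ and any $\lambda>0$, there is $y$ with
$$\|y-z\|\le\eta/\lambda,\qquad\operatorname{dist}(q,\partial s(y))\le\lambda. \tag{13}$$

**Proposition 4.1.** *Let $p$ be an extreme point of $\partial s(x)$, let $W$ be a weak\* open neighbourhood of $p$, and let $0<\lambda<1$. There are points $y$ arbitrarily close to $x$ with $\partial s(y)\subseteq W$ and $\operatorname{dist}(p,\partial s(y))\le\lambda$.*

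*Proof.* Put $C=\partial s(x)$. If $C\subseteq W$, take $y=x$. Otherwise let $C_1$ be the weak\* closed convex hull of $C\setminus W$. By Milman's theorem, $p\notin C_1$.

Put $\kappa=\lambda/8$. Since $p$ is extreme in $C$, it lies outside the weak\* compact convex set $(1-\kappa)C+\kappa C_1$. So there is $v\in X$ with
$$(1-\kappa)\max_{q\in C}(q-p)(v)+\kappa\max_{q\in C_1}(q-p)(v)<0.$$
The first maximum is nonnegative, so the second is negative. Rescale $v$ to make the second equal to $-1$. The first is then less than $2\kappa$.

The directional derivative of $s$ at $x$ along $v$ equals $\max_{q\in C}q(v)$. Hence, for small $t>0$,
$$s(x+tv)-s(x)-tp(v)\le2\kappa t,$$
which implies $p\in\partial_{2\kappa t}s(x+tv)$. By (13), there is $y_t$ with $\|y_t-x-tv\|\le t/4$ and $\operatorname{dist}(p,\partial s(y_t))\le\lambda$. For $q\in\partial s(y_t)$, monotonicity gives
$$0\le(q-p)(y_t-x)\le t(q-p)(v)+t/2.$$
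So $\partial s(y_t)$ misses $H=\{q:(q-p)(v)<-1/2\}$. The weak\* open set $W\cup H$ contains $C$, and hence contains $\partial s(y_t)$ for small $t$. For these $t$ we have $\partial s(y_t)\subseteq W$. ∎

**Theorem 4.2.** *If $O\subseteq X$ is open and $x\in O$, then $\partial s(x)$ lies in the norm-closed convex hull of $s'(O\cap Y_s)$.*

*Proof.* Let $x^{**}\in X^{**}$ and $\alpha\in\mathbb R$, and suppose that $x^{**}>\alpha$ somewhere on $\partial s(x)$. By the Hahn–Banach theorem, it suffices to find $y\in O\cap Y_s$ with $x^{**}(s'(y))\ge\alpha$. Using (A), choose $z_n\in X$ converging weak\* to $x^{**}$. Let $(v_i)$ be dense in $X$.

Starting with $O_0=O$, we construct integers $n_1<n_2<\cdots$ and open balls $O_k$ of radius at most $1/k$, with $\overline{O_k}\subseteq O_{k-1}$, such that

(i) $x^{**}>\alpha$ somewhere on $\partial s(O_k)$;

(ii) $q(z_{n_k})>\alpha$ for all $q\in\partial s(O_k)$;

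(iii) $|(q-q')(v_i)|<2/k$ for all $q,q'\in\partial s(O_k)$ and $i\le k$.

Suppose that $O_{k-1}$ satisfies (i). By (A), there are $x'\in O_{k-1}$ and an extreme point $p$ of $\partial s(x')$ with $x^{**}(p)>\alpha$. Choose $n_k$, larger than the previous indices, with $p(z_{n_k})>\alpha$, and put
$$W=\{q:q(z_{n_k})>\alpha,\ |(q-p)(v_i)|<1/k\text{ for }i\le k\}.$$
Proposition 4.1, with $\lambda$ small, gives $y'\in O_{k-1}$ such that $\partial s(y')\subseteq W$ and $x^{**}>\alpha$ somewhere on $\partial s(y')$. By upper semi-continuity, a small ball about $y'$ serves as $O_k$.

Let $y$ be the common point of the balls. By (iii), $\partial s(y)$ is a singleton. By (ii), $x^{**}(s'(y))=\lim_ks'(y)(z_{n_k})\ge\alpha$. ∎

Theorem 4.2 and (13) immediately give the form that we need.

**Corollary 4.1.** *If $q\in\partial_\eta s(z)$ and $\eta,\lambda>0$, there is a finitely supported probability $\nu$ on $Y_s\cap B[z,2\eta/\lambda]$ with $\|\int s'\,d\nu-q\|\le2\lambda$.*

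## 5. PROOF OF THE MAIN RESULTS

*Proof of Theorem 2.1.* The assertion is local. Near any point of $U$, the functions $g$ and $h$ agree with Lipschitz convex functions on $X$. After scaling, we may thus assume that both are defined and $\frac12$-Lipschitz on $X$.

Put $s=g+h$. Since $\partial g+\partial h\subseteq\partial s$, both $g$ and $h$ are Gâteaux differentiable on $Y_s$. By Theorem 4.1, the rigid points of $s':Y_s\to B_{X^*}$ are dense in $X$. We show that each of them has the required property.

Let $\bar x$ be rigid, and put $p=s'(\bar x)$. Fix a unit vector $u$ and $0<\varepsilon<1$. Choose $\delta\in(0,\varepsilon)$ such that (8) holds for all probabilities on $Y_s\cap B[\bar x,\delta]$, and put $\lambda=\delta/3$. For $t>0$, let
$$\eta(t)=s(\bar x+tu)-s(\bar x)-tp(u)+t^2.$$
Then $\eta(t)>0$, $\eta(t)=o(t)$ and $p\in\partial_{\eta(t)}s(\bar x+tu)$. Take $t\in(0,\varepsilon)$ so small that $2\eta(t)/\lambda\le\varepsilon t$ and $4t/\lambda\le\delta$. Corollary 4.1 gives finitely many $y_i\in Y_s$ and convex weights $c_i$ with
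$$\|y_i-\bar x-tu\|\le\varepsilon t,\qquad\Big\|\sum_ic_is'(y_i)-p\Big\|\le2\lambda. \tag{14}$$

To control $g'$ and $h'$ separately, consider the mixed functionals
$$q_{i1}=g'(y_i)+h'(\bar x),\qquad q_{i2}=g'(\bar x)+h'(y_i).$$
Since $\|y_i-\bar x\|\le2t$ and $g,h$ are $\frac12$-Lipschitz, both belong to $\partial_{2t}s(\bar x)$. By Corollary 4.1 again, there are probabilities $\nu_{ij}$ on $Y_s\cap B[\bar x,\delta]$ with $\|\int s'\,d\nu_{ij}-q_{ij}\|\le2\lambda$.

Put $\nu=\frac12\sum_{i,j}c_i\nu_{ij}$. As $q_{i1}+q_{i2}=s'(y_i)+p$, (14) gives
$$\Big\|\int s'\,d\nu-p\Big\|\le2\lambda+\lambda=\delta.$$
By rigidity, $\int\|s'-p\|\,d\nu\le\varepsilon$. Consequently
$$\frac12\sum_{i,j}c_i\|q_{ij}-p\|\le\varepsilon+2\lambda\le2\varepsilon,$$
and some index $i$ satisfies
$$\|g'(y_i)-g'(\bar x)\|+\|h'(y_i)-h'(\bar x)\|\le4\varepsilon.$$

Let $x_k$ be such a point $y_i$ for $\varepsilon=1/(k+1)$. By (14), $x_k\to_u\bar x$, and we have shown that $\|f'(x_k)-f'(\bar x)\|\to0$. Since $f$ is Lipschitz, $f'(x_k)\in\partial^-f(x_k)$. This proves (4). ∎

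*Proof of Theorem 2.2.* Choose $a_j\in B_{X^*}$, $j\in\mathbb N$, separating the points of $X$, and let $\mathcal L=\{\pm a_j-r:j\in\mathbb N,\ r\in\mathbb Q\}$. Whenever $x\ne y$, some $L\in\mathcal L$ satisfies $L(x)>0>L(y)$. Take $g$ from Theorem 3.1 with $\eta=\varepsilon/7$, and put $f=-g$. Then $f$ is concave and $1$-Lipschitz.

If $g$ were affine on a segment $[x,y]$ with $x\ne y$, a function $A_m$ active at the midpoint would be active at both ends. This contradicts Theorem 3.1(ii) with $m'=m$. So $f$ is strictly concave.

Let $x^*\in\partial_Gf(x)$, and choose $m$ with $A_m(x)=g(x)$. For all $v\in X$,
$$x^*(v)\le\liminf_{t\downarrow0}\frac{g(x)-g(x+tv)}t\le-p_m(v).$$
Hence $x^*=-p_m$, and (5) follows from Theorem 3.1(ii).

If $x_k\to_ux$, every tail of $(x_k)$ contains two distinct points. By (5), no sequence $x_k^*\in\partial_Gf(x_k)$ is norm Cauchy. Since $\partial_Gf$ contains $\partial^-f$ and every $\partial_\beta f$, all the Chaney subdifferentials in the statement are empty. ∎

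*Proof of Corollary 2.1.* By Theorem 2.1, (a) implies (b) and (d). Clearly (b) implies (c), and (d) implies (e). If (a) fails, Theorem 2.2 shows that (c) and (e) both fail. ∎

*Proof of Corollary 2.2.* The weak\*-exposed points of a dual ball are exactly the Gâteaux derivatives of the norm at nonzero points.

(i) Let $\mathcal L$ be a countable weak\* dense subset of $B_{X^*}$. If $x,y\ne0$ lie on different rays from the origin, some $L\in\mathcal L$ satisfies $L(x)>0>L(y)$. Apply Theorem 3.1 with $\eta$ so small that $(2-9\eta)/(1+\eta)\ge2-\varepsilon$, and define
$$N_0(x)=\max_m|p_m(x)|,\qquad N(x)=N_0(x)+\eta\|x\|.$$
Then $N$ is an equivalent norm with $N\le(1+\eta)\|\cdot\|$. If $\sigma p_m(x)=N_0(x)$ with $\sigma=\pm1$, then $p_m$ is active for $g$ at $\sigma x$.

Suppose that $x,y$ lie on different rays, $\sigma p_m(x)=N_0(x)$ and $\sigma'p_{m'}(y)=N_0(y)$. Parts (ii) and (iii) of Theorem 3.1, for equal and opposite signs respectively, give
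$$\|\sigma p_m-\sigma'p_{m'}\|\ge2-7\eta. \tag{15}$$
If $N(x+y)=N(x)+N(y)$, a functional $\sigma p_m$ attaining $N_0(x+y)$ attains both $N_0(x)$ and $N_0(y)$, contrary to (15). Thus $N$ is strictly convex.

If $N$ is Gâteaux differentiable at $x$, then $N'(x)=\sigma p_m+\eta q$ for some $q\in B_{X^*}$, and similarly at $y$. By (15), distinct derivatives are at least $2-9\eta$ apart in the original dual norm. They are therefore at least $2-\varepsilon$ apart in the new one.

(ii) Apply Theorem 2.1 to an equivalent strictly convex norm $N$. Take $\bar x\ne0$ in the resulting dense set, and a unit vector $u$ not parallel to $\bar x$. For large $k$, the points $x_k$ lie off the ray through $\bar x$, so strict convexity gives $N'(x_k)\ne N'(\bar x)$. These derivatives converge in norm to $N'(\bar x)$. ∎
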